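# A short proof of the minimum norm bias of shallow ReLU networks on orthogonal inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boursier, Pillaud-Vivien and Flammarion proved that gradient flow trains a one-hidden layer ReLU network to zero square loss on orthogonal inputs, and that it selects an interpolator of minimal norm as the initialisation scale vanishes. We give a short, self-contained proof of their theorem. After an initial alignment, governed by one scalar equation per neuron, a single Lyapunov inequality keeps the flow close to an explicit logistic curve. This inequality covers at once the fitting of the positive labels, the intermediate saddle and the fitting of the negative labels. The proof applies to every solution of the flow and needs no non-degeneracy condition between the two groups of labels.

## 1 Introduction

Few regression problems are known for which one can say which interpolator a ReLU network learns. The case of orthogonal inputs, solved by Boursier et al. (2022), is one of them. Their result is simple to state, but its proof is long. The purpose of this note is to derive it from three elementary lemmas.

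**Implicit bias on orthogonal data.** Boursier et al. (2022) cut the trajectory into four phases. The two fitting phases each require a stopping time with several exit conditions, and coupled estimates on norms, angles and residuals. A separate argument shows that the relative sizes of the neurons have a limit, and the last phase adapts a theorem of Chatterjee (2022).

Town et al. (2026) extend the phase-by-phase analysis to narrower networks, which visit many saddles. Their saddle-to-saddle theorem assumes that neurons never reactivate and have pairwise distinct activation patterns, so it does not contain the earlier one. We know of no other proof of the full statement.

**Convergence of the loss.** Dana et al. (2025) prove convergence to zero loss with high probability at any initialisation scale, for the flow without reactivation. They do not identify the limit. We borrow two of their observations: the predictions bound the Polyak–Łojasiewicz (PL) constant from below, and a data point cannot lose all its active neurons of the correct sign.

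**Leaving the origin.** Early alignment was described by Maennel et al. (2018). The strategy of linearising near the origin and then comparing the flow with one special trajectory appears in Li et al. (2021), Lyu et al. (2021) and Kumar and Haupt (2025). Our special trajectory is made of the logistic solutions familiar from linear networks (Saxe et al., 2014). The new ingredient is a weighted distance for which the comparison survives the passage near the intermediate saddle.

### 1.1 Main contributions

- We replace the analysis of both fitting phases by one stability estimate, Lemma 2. The same estimate controls the relative sizes of the neurons.
- We deduce the whole theorem of Boursier et al. (2022), using no tool beyond Grönwall's inequality.
- We obtain slightly more. One assumption is removed, convergence holds at every scale, and the trajectory is approximated uniformly in time by an explicit curve.

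### 1.2 Notations

Norms are Euclidean and $\sigma(z)=\max(z,0)$. A sign $s\in\{+,-\}$ is identified with $\pm1$. Time is written as a superscript or an argument, and is often omitted. Relations between derivatives hold almost everywhere.

The notation $O(\cdot)$ refers to small initialisation scale $\lambda$. Its constants may depend on the data and on the draw $(g_j,s_j)_j$ defined below, but not on $\lambda$, on time, or on the chosen solution of the flow. The Appendix contains complete proofs.

## 2 Setup and preliminaries

### 2.1 Network, loss and gradient flow

**Model.** Given data $(x_k,y_k)_{k\le n}$ in $\mathbb R^d\times\mathbb R$ and parameters $\theta=(\theta_j)_{j\le m}$, with $\theta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^d$, let
$$h_\theta(x)=\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad L(\theta)=\frac1{2n}\sum_{k=1}^n\big(h_\theta(x_k)-y_k\big)^2 .$$

**Assumption 1.** The vectors $x_1,\dots,x_n$ are orthonormal.

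**Assumption 2.** No label $y_k$ is zero.

We complete the inputs into an orthonormal basis and write $w_{jk}$ for the coordinates of $w_j$ in this basis, and likewise for other vectors. Labels, activations, predictions and residuals are then vectors of $\mathbb R^d$:
$$Y=\sum_{k\le n}y_kx_k,\qquad \phi(w)=\sum_{k\le n}\sigma(\langle w,x_k\rangle)\,x_k,\qquad H(\theta)=\sum_j a_j\phi(w_j),\qquad r=Y-H(\theta).$$
The map $\phi$ is $1$-Lipschitz, $\|H(\theta)\|\le\frac12\|\theta\|^2$, and $nL(\theta)=\frac12\|r\|^2$.

**Gradient flow.** We use the convention $\sigma'(z)=\mathbf 1_{z>0}$ and speed up time by a factor $n$, which does not change limits. Let $P_j$ be the orthogonal projection onto the span of the inputs $x_k$ with $w_{jk}>0$, so that $P_jw_j=\phi(w_j)$. A *gradient flow* is any locally absolutely continuous curve on $[0,\infty)$ satisfying
$$\dot a_j=\langle r,\phi(w_j)\rangle,\qquad \dot w_j=a_jP_jr. \tag{1}$$
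Equivalently,
$$\dot\theta_j=M_j(r)\,\theta_j,\qquad\text{where}\quad M_j(\xi)=\begin{pmatrix}0&(P_j\xi)^\top\\ P_j\xi&0\end{pmatrix}. \tag{2}$$
The matrix $M_j(\xi)$ is symmetric, linear in $\xi$, and has operator norm at most $\|\xi\|$.

Gradient flows exist (Appendix C). They need not be unique, since a coordinate $w_{jk}$ resting at $0$ may become positive again. Our results cover all of them.

### 2.2 Initialisation and first properties

For a scale $\lambda>0$, the flow starts from
$$w_j^0=\lambda g_j,\qquad a_j^0=s_j\|w_j^0\|, \tag{3}$$
where the $g_j$ are standard Gaussian vectors and the $s_j$ are uniform signs, all independent. Almost surely no coordinate $g_{jk}$ vanishes. We fix such a draw, and the rest of the argument is deterministic. For each sign $s$, let
$$S_s=\{j:\ s_j=s\ \text{ and }\ g_{jk}>0\text{ for all }k\le n\text{ with }sy_k>0\}.$$

**Assumption 3.** Neither $S_+$ nor $S_-$ is empty.

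Three standard properties will be used:
$$\|\dot\theta\|\le\|r\|\,\|\theta\|,\qquad \frac12\frac{d}{dt}\|r\|^2=-\|\dot\theta\|^2,\qquad a_j=s_j\|w_j\|\neq0 . \tag{4}$$
The first follows from (2). The second is the chain rule, which applies because $(\sigma\circ f)'=\mathbf 1_{f>0}f'$ almost everywhere for absolutely continuous $f$. The third is balancedness (Du et al., 2018). Indeed, (1) shows that $a_j^2-\|w_j\|^2$ is constant, hence zero. Then $|\dot a_j|\le\|r\|\,|a_j|$, so $a_j$ never vanishes.

## 3 Convergence and implicit bias

### 3.1 Main result

**Theorem 1.** *Under Assumptions 1–3, the following holds almost surely. For each $\lambda>0$, let $(\theta^t_\lambda)_{t\ge0}$ be any gradient flow initialised by (3).*

*(i) For every $\lambda>0$, the flow converges to a point $\theta_\lambda^\infty$ with $L(\theta_\lambda^\infty)=0$.*

*(ii) There are $\varepsilon>0$ and $\theta^*$, independent of $\lambda$ and of the chosen flows, such that $\|\theta_\lambda^\infty-\theta^*\|=O(\lambda^\varepsilon)$ and*
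$$\lim_{\lambda\to0}\lim_{t\to\infty}\theta^t_\lambda=\theta^*\in\operatorname*{argmin}_{L(\theta)=0}\|\theta\|^2 .$$

This contains Theorem 1 of Boursier et al. (2022). They state (i) for $\lambda$ below a threshold, and they also assume $\sum_{y_k>0}y_k^2\ne\sum_{y_k<0}y_k^2$.

**Sketch of proof.** Take a minimal norm interpolator $\theta^*$. Multiplying its positive and negative neurons by two logistic factors $\gamma_+(t)$ and $\gamma_-(t)$ gives an exact solution of (1). For a suitable $\theta^*$, the flow is close to this solution in *relative* error at a time when both are still small (Lemma 1). The relative error then stays small for a duration polynomial in $1/\lambda$ (Lemma 2). The logistic factors need only a time of order $\ln(1/\lambda)$ to approach $1$, so the flow arrives near $\theta^*$. From there, a PL inequality shows that it barely moves (Lemma 3).

### 3.2 Discussion

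**Where the simplification comes from.** The positive and negative neurons grow on different time scales, and they interact through the residual. Measured in relative error, their growth is harmless but their interaction has no sign. Measured in absolute error, the interaction is to first order minus a square, but a group that is still tiny becomes invisible. Our Lyapunov function is the squared absolute error plus a small multiple of the squared relative error. The negative square supplied by the first term absorbs the interaction in the second.

**What is no longer needed.** The proof never asks which group is fitted first, or when a saddle is entered or left. Neurons that stay small are treated like the others, with target $\theta_j^*=0$. Neurons that are active on labels of the wrong sign, including after a reactivation, need no separate estimate.

**Limitations.** We do not make the constants explicit. Assumption 3 is essential to part (ii), so the narrower networks studied by Town et al. (2026) are outside its scope.

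## 4 Description of the dynamics: one logistic curve

### 4.1 Additional notations

For each sign $s$, let
$$Y_s=\sum_{k:\,sy_k>0}y_kx_k,\qquad \mu_s=\|Y_s\|.$$
We call $\theta^*$ an *aligned interpolator* if there are numbers $\beta_j\ge0$ such that
$$\theta_j^*=(a_j^*,w_j^*)=s_j\beta_j\,(\mu_{s_j},Y_{s_j}),\qquad \mu_s\sum_{j:\,s_j=s}\beta_j^2=1\ \text{ whenever }\mu_s>0. \tag{5}$$
Such a point satisfies
$$\phi(w_j^*)=w_j^*,\qquad \sum_{j:\,s_j=s}a_j^*w_j^*=Y_s . \tag{6}$$
It therefore has zero loss. It also has minimal norm among interpolators, by Proposition 1 in Appendix B.

**Relative error.** Let $\gamma_+,\gamma_-:[0,\infty)\to(0,1]$ solve
$$\dot\gamma_s=\mu_s(1-\gamma_s^2)\,\gamma_s . \tag{7}$$
The relative error of the flow with respect to $\theta^*$ and $\gamma_\pm$ is
$$\eta=\Big(\sum_j\|\delta_j\|^2\Big)^{1/2},\qquad\text{where}\quad \delta_j=\frac{\theta_j}{\gamma_{s_j}}-\theta_j^* .$$

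### 4.2 Training dynamics

**Alignment.** While the network is small, the residual is close to $Y$ and the neurons evolve almost independently. This stage determines $\theta^*$.

**Lemma 1 (Alignment).** *There are an aligned interpolator $\theta^*$ and constants $c_+,c_->0$ and $\kappa\in(0,1]$, depending only on the data and the draw, with the following property. Consider the solutions of (7) given by*
$$\gamma_s(t)=\big(1+(c_s\lambda e^{\mu_st})^{-2}\big)^{-1/2}\ \text{ if }\mu_s>0,\qquad \gamma_s\equiv1\ \text{ if }\mu_s=0, \tag{8}$$
*and let $T=\ln(1/\lambda)/(4\|Y\|)$. Then $\|\theta^t\|=O(\lambda^{1/2})$ on $[0,T]$, and $\eta(T)=O(\lambda^\kappa)$.*

**Fitting all labels.** The next lemma is the core of the proof. Its threshold does not depend on $\gamma_\pm$, so either group of neurons may be arbitrarily small compared with the other.

**Lemma 2 (Stability).** *For every aligned interpolator $\theta^*$ there is $\omega_0>0$, depending only on $\theta^*$, such that for all $\omega\in(0,\omega_0]$ and $T\ge0$,*
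$$\eta(T)\le\omega^3\quad\Longrightarrow\quad \eta\le\omega\ \text{ on }[T,\,T+1/\omega].$$

**Convergence.** The last lemma does not require a small initialisation.

**Lemma 3 (Convergence).** *Let $\nu=\frac12\min_k|y_k|$. For every $\lambda>0$, there is a time $t_0$ with $\|r^{t_0}\|\le\nu$. For any such $t_0$,*
$$\|r^t\|\le\|r^{t_0}\|e^{-\nu(t-t_0)}\ \text{ for }t\ge t_0,\qquad \int_{t_0}^\infty\|\dot\theta^t\|\,dt\le\frac3\nu\,\|\theta^{t_0}\|\,\|r^{t_0}\|.$$

**The intermediate saddle.** Combining the three lemmas (Appendix A.4) gives Theorem 1 together with the uniform estimate
$$\sup_{t\ge0}\ \max_j\ \|\theta_j^t-\gamma_{s_j}(t)\,\theta_j^*\|=O(\lambda^\varepsilon). \tag{9}$$
By (8), $\gamma_s$ passes from nearly $0$ to nearly $1$ around the time $\ln(1/\lambda)/\mu_s$. If $\mu_+>\mu_->0$, the flow thus waits between these two times near the network formed by the positive neurons of $\theta^*$. This is the saddle identified by Boursier et al. (2022).

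## 5 Conclusion and perspectives

On orthogonal inputs, the minimum norm bias follows from the stability of one explicit solution of the flow. It would be interesting to know whether a similar weighted distance can handle narrower networks, in which small neurons change direction after each saddle.

# Appendix

## A Main proofs

### A.1 Alignment: proof of Lemma 1

**First step: each neuron follows a fixed broken line.** Let $R=2\|Y\|$, so that $e^{RT}=\lambda^{-1/2}$. For small $\lambda$, (4) gives $\|r^t\|\le\|r^0\|\le R$, and then $\|\theta^t\|=O(\lambda e^{Rt})$. On $[0,T]$ we therefore have
$$\|\theta^t\|=O(\lambda^{1/2}),\qquad r^t=Y+O(\lambda),\qquad \tau_j(t):=\frac1\lambda\int_0^t|a_j|=O(\lambda^{-1/2}).$$
In particular, $a_jr_k$ keeps the sign of $s_jy_k$ on this interval.

By (1), the coordinate $w_{jk}$ is constant if $k>n$ or $g_{jk}<0$. Otherwise it is monotone on $[0,T]$, has derivative $a_jr_k$ while it is positive, and cannot become negative. In that case
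$$\frac{w_{jk}^t}{\lambda}=\sigma\Big(g_{jk}+\frac1\lambda\int_0^ta_jr_k\Big)=\sigma\big(g_{jk}+s_jy_k\tau_j(t)\big)+O(\lambda^{1/2}).$$
Define $p_j(\tau)\in\mathbb R^d$ to have $k$-th coordinate $\sigma(g_{jk}+s_jy_k\tau)$ if $k\le n$ and $g_{jk}>0$, and $g_{jk}$ otherwise. Since $\dot\tau_j=\|w_j\|/\lambda$, we obtain
$$w_j/\lambda=p_j(\tau_j)+O(\lambda^{1/2}),\qquad \dot\tau_j=\|p_j(\tau_j)\|+O(\lambda^{1/2}).$$
The map $p_j$ is $R$-Lipschitz and does not depend on $\lambda$. Let $\bar\tau_j$ solve $\dot{\bar\tau}_j=\|p_j(\bar\tau_j)\|$ with $\bar\tau_j(0)=0$. Grönwall's inequality gives
$$\tau_j(T)-\bar\tau_j(T)=O(\lambda^{1/2}e^{RT})=O(1).$$

**Second step: growth along the line.** Let $q_j=\sum|y_k|x_k$, where the sum runs over the $k\le n$ with $g_{jk}>0$ and $s_jy_k>0$. Comparing coordinates shows that, for $\tau\ge0$,
$$\|p_j(\tau)\|\ge\tau\|q_j\|,\qquad \|p_j(\tau)-\tau q_j\|\le\|g_j\| .$$
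The continuous function $f_j=\dot{\bar\tau}_j-\|q_j\|\bar\tau_j$ thus takes values in $[0,\|g_j\|]$, and $f_j(0)=\|g_j\|>0$. If $q_j\ne0$, variation of constants gives
$$\bar\tau_j(T)=\int_0^Te^{\|q_j\|(T-t)}f_j(t)\,dt=\alpha_je^{\|q_j\|T}+O(1),\qquad \alpha_j:=\int_0^\infty e^{-\|q_j\|t}f_j(t)\,dt\in(0,\infty).$$
Set $\alpha_j=0$ if $q_j=0$. In both cases,
$$w_j^T/\lambda=\tau_j(T)\,q_j+O(1)=\alpha_je^{\|q_j\|T}q_j+O(1). \tag{10}$$

**Third step: the fastest neurons define $\theta^*$.** Fix a sign $s$ and consider the neurons with $s_j=s$. If $\mu_s=0$, then $q_j=0$ and $\theta_j^*=0$, so $\delta_j(T)=\theta_j^T=O(\lambda)$ by (10) and balancedness.

Suppose now that $\mu_s>0$. We have $q_j=sY_s$ if $j\in S_s$, and $\|q_j\|<\mu_s$ otherwise. Define
$$c_s=\Big(\mu_s\sum_{j\in S_s}\alpha_j^2\Big)^{1/2},\qquad \beta_j=\frac{\alpha_j}{c_s}\mathbf 1_{j\in S_s}.$$
Assumption 3 ensures that $c_s>0$, and these $\beta_j$ satisfy (5). For any fixed $\rho>0$, the quantity $e^{-\rho T}$ is a positive power of $\lambda$. Hence (10) and (8) give, for some $\kappa\in(0,1]$,
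$$\frac{w_j^T}{c_s\lambda e^{\mu_sT}}=w_j^*+O(\lambda^\kappa),\qquad \frac{c_s\lambda e^{\mu_sT}}{\gamma_s(T)}=\sqrt{1+(c_s\lambda e^{\mu_sT})^2}=1+O(\lambda).$$
So $w_j^T/\gamma_s(T)=w_j^*+O(\lambda^\kappa)$. The same estimate holds for the output weights, because $a_j=s\|w_j\|$ and $a_j^*=s\|w_j^*\|$. ∎

### A.2 Stability: proof of Lemma 2

Take $\omega_0\le1$ smaller than half the absolute value of every non-zero coordinate of $\theta^*$. We work on the largest interval $[T,t_1]\subseteq[T,T+1/\omega]$ on which $\eta\le\omega$. Write $z_j=(b_j,u_j)=\theta_j/\gamma_{s_j}$, so that $\delta_j=z_j-\theta_j^*$. On this interval,
$$P_jw_j^*=w_j^*,\qquad s_j(2b_j-a_j^*)\ge0 . \tag{11}$$
Both facts follow from the choice of $\omega_0$ when $\theta_j^*\neq0$. When $\theta_j^*=0$, the first is trivial and the second follows from (4).

Let $E$ be the prediction error relative to the logistic curve. By (6),
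$$E:=H(\theta)-\gamma_+^2Y_+-\gamma_-^2Y_-=\sum_j\gamma_{s_j}^2\big(b_j\phi(u_j)-a_j^*w_j^*\big), \tag{12}$$
and the residual is $r=(1-\gamma_+^2)Y_++(1-\gamma_-^2)Y_--E$.

**First step: only $E$ can increase the relative error.** Fix $j$ and let $s=s_j$. By (2) and (7),
$$\dot\delta_j=(1-\gamma_s^2)\big(M_j(Y_s)-\mu_sI\big)z_j+(1-\gamma_{-s}^2)\,M_j(Y_{-s})z_j-M_j(E)z_j .$$
We take the scalar product of each term with $\delta_j$.

The symmetric matrix $M_j(Y_s)-\mu_sI$ is negative semidefinite, since $\|M_j(Y_s)\|\le\mu_s$. By (5) and (11), it annihilates $\theta_j^*$. We may therefore replace $z_j$ by $\delta_j$ in the first term, and its contribution is non-positive.

For the other two terms, $P_ju_j=\phi(u_j)$ and (11) give, for every vector $\xi$,
$$\langle\delta_j,M_j(\xi)z_j\rangle=\langle\xi,v_j\rangle,\qquad\text{where}\quad v_j:=(2b_j-a_j^*)\,\phi(u_j)-b_jw_j^* .$$
We have $\langle Y_{-s},w_j^*\rangle=0$ and $s\langle Y_{-s},\phi(u_j)\rangle\le0$. Together with (11), this gives $\langle Y_{-s},v_j\rangle\le0$, so the second term also contributes a non-positive amount. We are left with
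$$\frac{d}{dt}\|\delta_j\|^2\le-2\langle E,v_j\rangle . \tag{13}$$

**Second step: a weighted sum completes the square.** Define
$$V=\sum_j(\omega+\gamma_{s_j}^2)\,\|\delta_j\|^2,\qquad \Pi=(\omega+\gamma_+^2)(\omega+\gamma_-^2).$$
Then $\omega\eta^2\le V\le2\eta^2$ and $\omega^2\le\Pi\le4$. Rewrite $v_j$ as
$$v_j=\big(b_j\phi(u_j)-a_j^*w_j^*\big)+(b_j-a_j^*)\big(\phi(u_j)-w_j^*\big).$$
Both $|b_j-a_j^*|$ and $\|\phi(u_j)-w_j^*\|$ are at most $\eta\le\omega\le 1$. So $\|v_j\|$ is at most a constant times $\eta$, and the last product has norm at most $\omega\eta$. Comparing with (12), we get
$$\sum_j(\omega+\gamma_{s_j}^2)\,v_j=E+F,\qquad \|F\|\le C\omega\eta,$$
where $C$ depends only on $\theta^*$.

Both $\gamma_+$ and $\gamma_-$ are non-decreasing, so each weight $\omega+\gamma_s^2$ has logarithmic derivative at most $\dot\Pi/\Pi$. Summing (13) with these weights yields
$$\dot V\ \le\ \frac{\dot\Pi}{\Pi}V-2\langle E,E+F\rangle\ \le\ \frac{\dot\Pi}{\Pi}V+\frac12\|F\|^2\ \le\ \Big(\frac{\dot\Pi}{\Pi}+C^2\omega\Big)V .$$
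Since $t_1-T\le1/\omega$ and $V(T)\le2\omega^6$, integration gives
$$\eta(t_1)^2\le\frac{V(t_1)}{\omega}\le\frac1\omega\cdot\frac4{\omega^2}\,e^{C^2}\cdot2\omega^6=8e^{C^2}\omega^3 .$$
If we also require $\omega_0<e^{-C^2}/8$, then $\eta(t_1)<\omega$. By continuity of $\eta$ and maximality of the interval, $t_1=T+1/\omega$. ∎

### A.3 Convergence: proof of Lemma 3

Let $K_k=\sum_ja_j^2\mathbf 1_{w_{jk}>0}$ for $k\le n$. Balancedness gives $|a_j|\ge\sigma(w_{jk})$. With (1) and (4), we obtain
$$\frac12\frac d{dt}\|r\|^2\le-\sum_j\|\dot w_j\|^2=-\sum_{k\le n}K_kr_k^2,\qquad K_k\ge\max\Big(|h_\theta(x_k)|,\ \sum_j\sigma(w_{jk})^2\Big). \tag{14}$$

**First step: the residual tends to zero.** Since
$$\frac d{dt}\|a\|^2=2\langle r,Y-r\rangle\le\frac12\|Y\|^2,$$
there is $A>0$ such that $\|a^t\|^2\le A(1+t)$ for all $t$.

Fix $k$ with $y_k>0$; the case $y_k<0$ is symmetric. Let $U=\sum_{j:\,s_j=+}\sigma(w_{jk})^2$. Assumption 3 gives $U(0)>0$. Moreover,
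$$\dot U=2r_k\sum_{j:\,s_j=+}a_j\sigma(w_{jk}),\qquad r_k\ge y_k-\|a\|\sqrt U .$$
On $[0,t]$, the function $U$ can therefore decrease only while it exceeds $y_k^2/(A(1+t))$. It follows that
$$K_k(t)\ge U(t)\ge\min\Big(U(0),\ \frac{y_k^2}{A(1+t)}\Big).$$
So there is $c>0$, which may depend on $\lambda$, with $K_k(t)\ge c/(1+t)$ for all $k$ and $t$. By (14), $\|r^t\|\le\|r^0\|(1+t)^{-c}$, which proves that $t_0$ exists.

**Second step: the remaining path is short.** For $t\ge t_0$ we have $\|r^t\|\le\nu$, hence $K_k\ge|h_\theta(x_k)|\ge\nu$ for every $k$. The exponential decay follows from (14), and it implies
$$\int_{t_0}^\infty\|r^t\|\,dt\le\frac{\|r^{t_0}\|}{\nu}\le1.$$
The inequality $\|\dot\theta\|\le\|r\|\|\theta\|$ then gives $\|\theta^t\|\le e\,\|\theta^{t_0}\|$ for $t\ge t_0$. Integrating it once more gives the bound on the length. ∎

### A.4 Proof of Theorem 1

By Lemma 3, the trajectory has finite length and its residual tends to zero. This proves (i).

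For (ii), take $\theta^*$, $\gamma_\pm$, $\kappa$ and $T$ from Lemma 1, and set
$$\varepsilon=\kappa/4,\qquad \omega=\lambda^\varepsilon,\qquad T'=T+\lambda^{-\varepsilon}.$$
For small $\lambda$ we have $\omega\le\omega_0$ and $\eta(T)=O(\omega^4)\le\omega^3$. Lemma 2 then gives $\eta\le\lambda^\varepsilon$ on $[T,T']$. By (8), either $\gamma_s\equiv1$ or
$$0\le1-\gamma_s(T')\le(c_s\lambda)^{-2}\exp(-2\mu_s\lambda^{-\varepsilon})=O(\lambda).$$
Hence $\theta^{T'}=\theta^*+O(\lambda^\varepsilon)$. Since $H$ is locally Lipschitz and $H(\theta^*)=Y$, we also have $\|r^{T'}\|=O(\lambda^\varepsilon)$. For small $\lambda$, Lemma 3 thus applies with $t_0=T'$ and yields
$$\sup_{t\ge T'}\|\theta^t-\theta^*\|=O(\lambda^\varepsilon).$$
Letting $t\to\infty$ and using Proposition 1 below proves (ii).

These bounds also prove (9) for $t\ge T$. For $t\le T$, both $\theta_j^t$ and $\gamma_{s_j}(t)\theta_j^*$ are $O(\lambda^{1/2})$, so (9) holds there as well. ∎

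## B On the minimum norm problem

**Proposition 1.** *Every aligned interpolator minimises $\|\theta\|^2$ subject to $L(\theta)=0$.*

*Proof.* By (5) and (6), an aligned interpolator has zero loss and satisfies $\frac12\|\theta^*\|^2=\mu_++\mu_-$.

Let $\xi=\sum_{s:\,\mu_s>0}Y_s/\mu_s$. For any $w$, the coordinates of $\phi(w)$ are non-negative, so $\langle\xi,\phi(w)\rangle$ is a difference of two numbers in $[0,\|w\|]$. Every $\theta$ with $H(\theta)=Y$ therefore satisfies
$$\mu_++\mu_-=\langle\xi,Y\rangle=\sum_ja_j\langle\xi,\phi(w_j)\rangle\le\sum_j|a_j|\,\|w_j\|\le\tfrac12\|\theta\|^2 .\qquad∎$$

## C On the existence of solutions

Freeze the projections $P_j$ and solve the resulting polynomial system until a positive coordinate $w_{jk}$ reaches $0$. Then update the projections and start again. Non-positive coordinates stay constant in this construction, so there are at most $mn$ restarts. The first two relations in (4) exclude blow-up in finite time. The resulting curve solves (1) on $[0,\infty)$.
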